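\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\title{Weight-independent bounds for GSVD filters\\ and generalized LSQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix two matrices $A$ and $L$, and give their rows arbitrary positive weights in the problem $\min\|Lx\|_2$ s.t.\ $\|Ax-b\|_2=\min$. It is classical that the weighted pseudoinverse has a 2-norm bound independent of the weights. We determine when such a bound also holds for its filtered versions, formed from the generalized singular value decomposition (GSVD), and for the iterates of generalized LSQR (gLSQR) in exact arithmetic. We introduce an integer $\nu$, the length of a longest triangular ``ladder'' among the rows of $A$ and $L$. If $\nu\ge1$, a filter has a weight-independent bound if and only if, as a function of the logarithm of the generalized singular value, it is bounded together with its first $\nu-1$ weak derivatives. If $\nu=0$, there is nothing to filter. The truncated GSVD is therefore uniformly bounded exactly when $\nu\le1$. The gLSQR iterates are uniformly bounded exactly when every minimal dependent set of rows that involves both matrices spans a space containing all rows of $A$. Both conditions hold for rows in general position. In contrast, when $A=I$ and $L$ is the incidence matrix of a graph, $\nu$ is the length of a longest path in the graph.
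\end{abstract}

\section{Introduction}\label{sec1}
Let $A\in\R^{m\times n}$ and $L\in\R^{p\times n}$ be fixed. We study the generalized least squares (GLS) problems
\begin{equation}\label{GLS}
\min_{x\in\R^n}\|D^{1/2}Lx\|_2\quad\text{s.t.}\quad\|P^{1/2}(Ax-b)\|_2=\min ,
\end{equation}
where $P$ and $D$ range over all positive diagonal matrices. The diagonal entries of $P$ and $D$ form the weight vector $w$. The minimum 2-norm solution is $A_w^\dag b$, where $A_w^\dag$ is the weighted pseudoinverse of Eld\'en \cite{Elden}. Widely varying weights occur in interior point methods and in iteratively reweighted regularization.

Li \cite{Li} identified $A_w^\dag$ with the Moore--Penrose pseudoinverse of an operator $\calA$ whose domain carries the inner product given by $G=A^\top PA+L^\top DL$. The GSVD then plays the part of the SVD of $\calA$, and LSQR applied to $\calA$ is the gLSQR algorithm. This puts the weighted pseudoinverse, the GSVD and gLSQR on a common footing, but in a norm that changes with $w$. Converting an estimate to the 2-norm costs the square root of the condition number of $G$, which is in general unbounded in $w$.

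For the weighted pseudoinverse itself this loss is not real. The theorem of Dikin \cite{Dikin}, Stewart \cite{Stewart} and Todd \cite{Todd} on scaled projections implies that $\sup_w\|A_w^\dag\|_2<\infty$. It also bounds the Tikhonov operator, uniformly in $w$ and in the regularization parameter. Formulas for such suprema are given in \cite{BenTal,Wei}. Boundedness has been extended to diagonally dominant weights \cite{Forsgren}, to nonnegative combinations of fixed semidefinite matrices \cite{ForsgrenSporre}, and to complex weights in a fixed sector of the right half-plane \cite{BV}.

All of these results concern the solution of a weighted least squares problem. In practice one often uses a filtered GSVD expansion \cite{Hansen} or an early iterate, and these can behave differently. For example, take
\[
A=I_2,\qquad L=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad P=D=\diag(1,\epsilon).
\]
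Here $A_w^\dag=I_2$, while $P^{-1}L^\top DL$ tends to a Jordan block as $\epsilon\to0$. The GSVD expansion truncated after one term has norm of order $\epsilon^{-1/2}$. We therefore ask: \emph{for a given pair $\{A,L\}$, which GSVD filters are bounded independently of the weights, and when are the gLSQR iterates bounded?} We have not found this question in the literature.

We answer both parts for every pair. The first answer involves the ladder number $\nu=\nu(A,L)$, which depends only on linear dependencies among the rows. We show that the Tikhonov operator with complex parameter $\lambda$ is bounded by a constant times $\cos(\frac12\arg\lambda)^{-\nu}$, and that this exponent is exact. For weights with two phases, this determines the growth in the opening angle of the bound whose finiteness is due to Bobrovnikova and Vavasis \cite{BV}. For $\nu\ge1$ we deduce a two-sided multiplier theorem of Mikhlin type, in which $\nu-1$ derivatives are necessary and sufficient (Theorem~\ref{thm:mult}). For gLSQR, whose filter depends on $b$, we obtain a different and strictly stronger condition than $\nu\le1$ (Theorem~\ref{thm:glsqr}).

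Section~\ref{sec2} recalls the tools we need. Section~\ref{sec3} introduces ladders and proves the multiplier theorem, and Section~\ref{sec4} treats gLSQR. Section~\ref{sec5} evaluates the criteria on examples, and Section~\ref{sec6} concludes.

We write $\calN(\cdot)$ and $\calR(\cdot)$ for null space and range, $\|\cdot\|$ for the 2-norm, and $\|x\|_H^2=x^\top Hx$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $A$ and $L$ and may change from line to line.

\section{GSVD components and elementary vectors}\label{sec2}
Put $Z=\binom{A}{L}$. Its rows are denoted by $z_e$, $e\in E=E_A\cup E_L$, and the weight of $z_e$ is $w_e$. The space $\calN(G)=\calN(Z)$ does not depend on $w$, and minimum 2-norm solutions and gLSQR iterates lie in its orthogonal complement \cite{Li}. We restrict to that complement, and so \emph{assume from now on that $Z$ has full column rank}.

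Let $H=A^\top PA$ and $Q=L^\top DL$, so that $G=H+Q$. For $0\le t<\infty$, let $\Pi_t$ be the $G$-orthogonal projector onto $\{x:Hx=tQx\}$, and let $\Pi_\infty$ be the one onto $\calN(L)$. Let $\Sigma=\Sigma(w)$ be the set of $t\in(0,\infty)$ with $\Pi_t\ne0$. These are the squares of the nontrivial generalized singular values of $\{P^{1/2}A,D^{1/2}L\}$, and there are at most $n$ of them. By \cite{Li}, $\calA^*=G^{-1}A^\top P$ and $A_w^\dag=\calA^\dag$. Hence
\[
T:=\calA^*\calA=G^{-1}H=\sum_t\theta_t\Pi_t,\qquad \theta_t=\frac{t}{1+t},\quad\theta_\infty=1,
\]
and
\begin{equation}\label{components}
A_w^\dag=K_\infty+\sum_{t\in\Sigma}K_t,\qquad K_t:=\theta_t^{-1}\Pi_tG^{-1}A^\top P=\Pi_tA_w^\dag,\qquad K_tA=\Pi_t .
\end{equation}
Thus $K_tb$ collects the terms of the GSVD expansion of the solution that belong to $t$. Since $H+\lambda Q=G(T+\lambda(I-T))$, the Tikhonov operator is
\begin{equation}\label{tikh}
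R_w(\lambda):=(H+\lambda Q)^{-1}A^\top P=K_\infty+\sum_{t\in\Sigma}\frac{t}{t+\lambda}K_t
\end{equation}
for all complex $\lambda\neq0$ with $-\lambda\notin\Sigma$.

A \emph{filter} is any function $\varphi:(0,\infty)\to\R$. The filtered solution is $(K_\infty+F_w(\varphi))b$, where
\[
F_w(\varphi)=\sum_{t\in\Sigma}\varphi(t)K_t .
\]
The truncated GSVD corresponds to $\varphi=\mathbf 1_{(\sigma,\infty)}$. With $g(u)=\varphi(e^u)$, we measure smoothness by
\[
\|\varphi\|_{(k)}=\max_{0\le j\le k}\|g^{(j)}\|_\infty .
\]
For $k=0$ this is the ordinary supremum. For $k\ge1$ we require $g\in C^{k-1}$ with $g^{(k-1)}$ Lipschitz, and we set $\|\varphi\|_{(k)}=\infty$ otherwise.

A nonzero vector of a subspace $V\subseteq\R^E$ is \emph{elementary} if its support is minimal under inclusion among the nonzero vectors of $V$. We use the following classical facts.

\begin{lemma}[\cite{Rockafellar}]\label{lem:conf}
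Up to scalar multiples, $V$ has finitely many elementary vectors. In particular, the ratio of two nonzero entries of an elementary vector is bounded in modulus by a constant depending only on $V$. Every $v\in V$ is a sum of at most $|E|$ elementary vectors $v'$ that conform to $v$, meaning that $v'_ev_e>0$ whenever $v'_e\ne0$. These summands satisfy $|v'_e|\le|v_e|$.
\end{lemma}

If $Zd$ is elementary in $\calR(Z)$, the rows that vanish on $d$ span all the linear forms that vanish on $d$. The supports of the elementary vectors of $\calN(Z^\top)$ are the \emph{circuits}, that is, the minimal linearly dependent sets of rows. We call a circuit \emph{mixed} if it meets both $E_A$ and $E_L$.

\section{Ladders and filtered weighted pseudoinverses}\label{sec3}
We first bound $R_w(\lambda)$ as $\lambda$ approaches its poles. We then convert this bound into an estimate for filters and show that nothing is lost.

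\subsection{Ladders and the Tikhonov operator}
\begin{definition}\label{def:ladder}
A \emph{ladder of length $r\ge1$} consists of a set $J$ of $n-r$ rows of $Z$, rows $a_1,\dots,a_r$ of $A$, and rows $l_1,\dots,l_r$ of $L$, such that
\begin{enumerate}
\item[(1)] the rows in $J$ and $a_1,\dots,a_r$ form a basis of the row space of $Z$;
\item[(2)] modulo the span of $J$, we have $l_j\equiv\sum_{i\le j}f_{ji}a_i$, where $f_{jj}\ne0$ for all $j$ and $f_{j,j-1}\ne0$ for $j\ge2$.
\end{enumerate}
The \emph{ladder number} $\nu=\nu(A,L)$ is the largest length of a ladder, or $0$ if there is none.
\end{definition}

Both the $a_j$ and the $l_j$ are independent, so $\nu\le\min\{\operatorname{rank}A,\operatorname{rank}L\}$. We say that a ladder \emph{reaches} a real linear form $\psi$ if $a_r$ has a nonzero coefficient in the expansion of $\psi$ in the basis (1). Let $\nu(\psi)\le\nu$ be the largest length of a ladder that reaches $\psi$, or $0$ if there is none.

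The next lemma is the key estimate. Its last step is modeled on Th\'evenin's comparison of a loaded electrical network with the unloaded one.

\begin{lemma}\label{lem:key}
For each real linear form $\psi$ there is a constant $C_\psi$, depending only on $A$, $L$ and $\psi$, with the following property. Let $|\zeta_A|=|\zeta_L|=1$ and $\re\zeta_A,\re\zeta_L\ge\eta>0$. Put $\omega_e=\zeta_Aw_e$ on $E_A$ and $\omega_e=\zeta_Lw_e$ on $E_L$. Then for all $w$ and all $\beta\in\C^E$ with $\|\beta\|_\infty\le1$, the solution $x\in\C^n$ of
\begin{equation}\label{normal}
\sum_{e\in E}\omega_e(z_ex-\beta_e)z_e=0
\end{equation}
satisfies $|\psi x|\le C_\psi\,\eta^{-\nu(\psi)}$.
\end{lemma}

\begin{proof}
The solution exists and is unique because $\re\sum_e\omega_e|z_ex|^2>0$ for $x\ne0$. The statement makes sense for any finite family of linear forms, divided into two classes, that spans the dual of a real vector space. We use induction on the dimension $n$ of that space, the case $n=0$ being trivial. Constants in this proof may depend on $\psi$. After multiplying $\beta$ by a unimodular scalar, we may assume that $\tau:=\psi x>0$.

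Step 1: find a set of rows with large residuals. Apply Lemma~\ref{lem:conf} to $Z\re x$. One of the summands, say $Zd$, satisfies $\psi d\ge\tau/|E|$. Let $U$ be its support and put $N=E\setminus U$. The nonzero entries of $Zd$ are comparable and $Z$ is injective, so $|z_ed|\ge c\tau$ for $e\in U$. If $c\tau\le2$ we are done, since $\eta\le1$. Otherwise, by conformity, the residuals $\rho_e=z_ex-\beta_e$ satisfy
\begin{equation}\label{large}
(\re\rho_e)(z_ed)>0,\qquad|\rho_e|\ge c\tau/2\qquad(e\in U).
\end{equation}
Evaluating \eqref{normal} at $d$ gives $\sum_{e\in U}\omega_e\rho_ez_ed=0$. If $U$ were contained in $E_A$ or in $E_L$, we could cancel the common phase of the $\omega_e$, and the real part would contradict \eqref{large}. Hence $U$ meets both classes.

Step 2: extend ladders. The rows indexed by $N$ span the dual of $\R^n/\R d$. Write $\nu_N$ for ladder lengths in this smaller family. For $a\in U\cap E_A$ and $l\in U\cap E_L$, the form
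\[
\psi_{al}=z_l-\frac{z_ld}{z_ad}\,z_a
\]
vanishes on $d$. Take a ladder of length $r$ in $N$ that reaches $\psi_{al}$. If there is none, take $r=0$ and let $J\subseteq N$ be any basis of the smaller dual space. Append $a_{r+1}=z_a$ and $l_{r+1}=z_l$. Then $f_{r+1,r+1}=z_ld/z_ad\ne0$. If $r\ge1$, then $f_{r+1,r}$ is the coefficient of $a_r$ in $\psi_{al}$, which is also nonzero. We have thus formed a ladder in $E$. It reaches $\psi$, because $\psi d\neq0$ and $a_{r+1}$ is the only member of its basis that does not vanish on $d$. Therefore
\begin{equation}\label{extend}
\nu(\psi)\ge1+\nu_N(\psi_{al}).
\end{equation}

Step 3: remove the rows in $U$. Let $x^0$ solve
\begin{equation}\label{normal0}
\sum_{e\in N}\omega_e(z_ex^0-\beta_e)z_e=0 .
\end{equation}
It is determined up to a complex multiple of $d$, and we normalize it by $z_ax^0=0$ for one $a\in U\cap E_A$. For $l\in U\cap E_L$ and $a'\in U\cap E_A$ we then have
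\[
z_lx^0=\psi_{al}x^0,\qquad z_{a'}x^0=\frac{z_{a'}d}{z_ld}\,(\psi_{al}x^0-\psi_{a'l}x^0).
\]
Only finitely many sets $N$ and forms $\psi_{al}$ can occur. The induction hypothesis and \eqref{extend} thus give
\begin{equation}\label{unloaded}
\max_{e\in U}|z_ex^0-\beta_e|\le C\eta^{1-\nu(\psi)} .
\end{equation}

Step 4: compare the two solutions. Put $h=x-x^0$. Subtract \eqref{normal0} from \eqref{normal} and evaluate at $\bar h$. Since $z_eh=\rho_e-(z_ex^0-\beta_e)$, we obtain
\[
\sum_{e\in N}\omega_e|z_eh|^2+\sum_{e\in U}\omega_e|\rho_e|^2=\sum_{e\in U}\omega_e\rho_e\,\overline{(z_ex^0-\beta_e)} .
\]
Taking real parts and dropping the first sum gives
\[
\eta\,\Big(\min_{e\in U}|\rho_e|\Big)\sum_{e\in U}w_e|\rho_e|\le\Big(\max_{e\in U}|z_ex^0-\beta_e|\Big)\sum_{e\in U}w_e|\rho_e| .
\]
By \eqref{large} and \eqref{unloaded}, it follows that $\tau\le C\eta^{-\nu(\psi)}$.
\end{proof}

\begin{theorem}\label{thm:res}
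For all positive weights $w$ and all $\lambda\in\C\setminus(-\infty,0]$,
\[
\|R_w(\lambda)\|\le C\cos(\tfrac12\arg\lambda)^{-\nu}.
\]
\end{theorem}

\begin{proof}
Let $\alpha=\arg\lambda\in(-\pi,\pi)$ and $\|b\|\le1$. After multiplication by $e^{-i\alpha/2}$, the equation $(H+\lambda Q)x=A^\top Pb$ takes the form \eqref{normal}. Here $\zeta_A=e^{-i\alpha/2}$, $\zeta_L=e^{i\alpha/2}$, the weights on $E_L$ are multiplied by $|\lambda|$, and $\beta$ is $b$ padded with zeros. Apply Lemma~\ref{lem:key} to the coordinate forms.
\end{proof}

Letting $\lambda\to0$ and $\lambda\to\infty$ along the positive axis in \eqref{tikh} recovers the classical bounds
\begin{equation}\label{classical}
\|A_w^\dag\|\le C,\qquad\|K_\infty\|\le C .
\end{equation}
If $\nu=0$, then $R_w$ has no poles on the negative axis. In that case $\Sigma$ is empty for every $w$, and filters have no effect.

\subsection{The multiplier theorem}
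Polynomial growth of a resolvent is known to give a functional calculus for smooth functions \cite{Dynkin}. To reach the exact order of smoothness, we use the fact that the number of poles is bounded.

\begin{lemma}\label{lem:contour}
Let $\nu\ge1$. Let $f$ be a matrix-valued meromorphic function on $|\im z|<\pi$ whose only poles are simple and lie at real points $u_1<\dots<u_q$, with residues $B_1,\dots,B_q$. Suppose that $\|f(z)\|\le|\im z|^{-\nu}$ off the real axis. If $g(u)=\varphi(e^u)$, then
\[
\Big\|\sum_{j=1}^q g(u_j)B_j\Big\|\le C_\nu\,q\,\|\varphi\|_{(\nu-1)},
\]
where $C_\nu$ depends only on $\nu$.
\end{lemma}

\begin{proof}
If $\nu=1$, then $\|B_j\|\le1$ and the claim follows. Let $\nu\ge2$ and $\|\varphi\|_{(\nu-1)}\le1$. Put $\delta(z)=\min\{1,\min_j|z-u_j|\}$. We first show that
\begin{equation}\label{dist}
\|f(z)\|\le(4/\delta(z))^{\nu}.
\end{equation}
Let $z=u+iy$. If $|y|\ge\delta(z)/4$, this is the hypothesis. Otherwise the closed disc with center $u$ and radius $\varrho=\delta(z)/2$ contains $z$ and no pole. On its boundary, $|(v-u)^2-\varrho^2|=2\varrho|\im v|$. The maximum principle for $((v-u)^2-\varrho^2)^\nu f(v)$ gives $(\varrho^2+y^2)^\nu\|f(z)\|\le(2\varrho)^\nu$, which implies \eqref{dist}.

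Let $p_j$ be the Taylor polynomial of $g$ at $u_j$ of degree $\nu-2$. Put $m_j=(u_j+u_{j+1})/2$, with $m_0=-\infty$ and $m_q=\infty$. Let $\Gamma_j$ be the positively oriented boundary of the rectangle
\[
\max\{u_j-1,m_{j-1}\}\le\re z\le\min\{u_j+1,m_j\},\qquad|\im z|\le1 .
\]
Then
\[
\sum_jg(u_j)B_j=\frac1{2\pi i}\sum_j\int_{\Gamma_j}p_j(z)f(z)\,dz .
\]
On the horizontal sides, and on vertical sides at $u_j\pm1$, we have $\delta(z)=1$ and $|p_j(z)|\le e^{\sqrt2}$. Each such side contributes at most $C_\nu$.

The remaining sides occur in oppositely oriented pairs on the lines $\re z=m_j$ for which $h:=u_{j+1}-u_j<2$. For $0\le k\le\nu-2$, Taylor's theorem shows that both $p_j^{(k)}(m_j)$ and $p_{j+1}^{(k)}(m_j)$ are within $h^{\nu-1-k}$ of $g^{(k)}(m_j)$. Thus, for $z=m_j+iy$ with $|y|\le1$,
\[
|p_j(z)-p_{j+1}(z)|\le C_\nu\,h(h+|y|)^{\nu-2},\qquad\delta(z)\ge(h+|y|)/3 .
\]
By \eqref{dist}, such a pair contributes at most a constant multiple of $\int_\R h(h+|y|)^{-2}dy=2$.
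\end{proof}

For the converse we give the rungs $(a_j,l_j)$ of a ladder widely separated weights, as in layered least squares \cite{VavasisYe}. Divided differences, written $\varphi[t_1,\dots,t_k]$, then appear in a function of a triangular matrix, as in the formula of Opitz \cite{Opitz}.

\begin{lemma}\label{lem:lower}
Let $\nu\ge1$. There are $c>0$ and $\delta_0\in(0,1]$, depending only on $A$ and $L$, such that the following holds. For any distinct $t_1,\dots,t_\nu\in[1,1+\delta_0]$ there are weights $w$ with $\Sigma(w)\cap[\frac14,4]=\{t_1,\dots,t_\nu\}$ and
\[
\|F_w(\varphi)\|\ge c\max_{1\le k\le\nu}|\varphi[t_1,\dots,t_k]|\qquad\text{for every filter }\varphi .
\]
\end{lemma}

\begin{proof}
Fix a ladder of length $\nu$. For $\epsilon>0$ and $\tau\in(0,\infty)^\nu$, choose the weights
\[
1\ \text{on }J,\qquad\epsilon^j\tau_jf_{jj}^2\ \text{on }a_j,\qquad\epsilon^j\ \text{on }l_j,\qquad\epsilon^{\nu+1}\ \text{on all other rows}.
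\]
Let $b\in\R^m$ be the unit vector belonging to the row $a_1$. Use the coordinates $\xi_0=(z_ex)_{e\in J}$ and $\xi=(a_jx)_{j=1}^\nu$, and let $\iota\xi$ be the vector with coordinates $(0,\xi)$.

Step 1: pass to the limit. Write $(H+\lambda Q)x=A^\top Pb$ in these coordinates and the dual ones, and divide the equation belonging to $\xi_j$ by $\epsilon^j$ for $j=1,\dots,\nu$. Only rows with weight $O(\epsilon^j)$ involve $\xi_j$. The coefficients of the resulting system are therefore polynomials in $(\lambda,\tau,\epsilon)$. At $\epsilon=0$ the system reads
\[
\Lambda\xi_0=0,\qquad\tau_jf_{jj}^2(\xi_j-\delta_{j1})+\lambda f_{jj}\,l_jx=0\quad(1\le j\le\nu),
\]
where $\Lambda$ is diagonal with entries $1$ or $\lambda$. This system is triangular. Hence the determinant $\Delta$ of the scaled system satisfies
\[
\Delta(\lambda,\tau,0)=\det\Lambda\,\prod_jf_{jj}^2(\tau_j+\lambda).
\]
Let $\widetilde F=(f_{ji}/f_{jj})$, which is unit lower triangular, and put $S=\widetilde F^{-1}\diag(\tau)$. For $\lambda\notin\{0,-\tau_1,\dots,-\tau_\nu\}$, the solution at $\epsilon=0$ is
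\begin{equation}\label{limit}
x=\iota(S+\lambda I)^{-1}Se_1 .
\end{equation}
The matrix $S$ is lower triangular, with diagonal $\tau$ and nonzero subdiagonal entries $-\tau_jf_{j+1,j}/f_{j+1,j+1}$.

Step 2: place the eigenvalues. The real equations $\Delta(-t_j,\tau,\epsilon)=0$, $1\le j\le\nu$, hold at $(\tau,\epsilon)=(t,0)$. Their Jacobian in $\tau$ is diagonal and nonsingular there, because the $t_j$ are distinct. The implicit function theorem gives solutions $\tau(\epsilon)\to t$, which we use from now on. By Hurwitz's theorem, $\Sigma\cap[\frac14,4]=\{t_1,\dots,t_\nu\}$ for small $\epsilon$.

Let $S$ now denote the matrix for $\tau=t$, and let $S_j$ be its spectral projector for $t_j$. On a small circle about $-t_j$, the vector $R_w(\lambda)b$ converges uniformly to \eqref{limit}. Comparing residues with \eqref{tikh} gives $K_{t_j}b\to\iota S_je_1$. In particular, $x^\epsilon:=\sum_jK_{t_j}b\to\iota e_1$. By \eqref{components}, for every $\varphi$,
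\begin{equation}\label{localize}
F_w(\varphi)Ax^\epsilon=\sum_j\varphi(t_j)K_{t_j}b\longrightarrow\iota\,\varphi(S)e_1 .
\end{equation}

Step 3: extract the divided differences. Newton's interpolation formula gives
\[
\varphi(S)e_1=\sum_{k=1}^\nu\varphi[t_1,\dots,t_k]\,y_k,\qquad y_k=\prod_{i<k}(S-t_iI)\,e_1 .
\]
The matrix $Y=(y_1,\dots,y_\nu)$ is a polynomial in $t$. At $t=(1,\dots,1)$ it is triangular, and its diagonal entries are products of subdiagonal entries of $S$, so they are nonzero. We can thus choose $\delta_0$ such that $\|Y^{-1}\|\le C$ on $[1,1+\delta_0]^\nu$. Then
\[
\|\iota\varphi(S)e_1\|\ge c\max_k|\varphi[t_1,\dots,t_k]| .
\]
For fixed nodes, the maximum on the right is a norm on the finite-dimensional space of values $(\varphi(t_j))_j$. Hence, for one sufficiently small $\epsilon$ and all $\varphi$, the same inequality holds with $c/2$ for the middle expression in \eqref{localize}. We may also require $\|Ax^\epsilon\|\le\|A\iota e_1\|+1$, and the lemma follows.
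\end{proof}

If we take $\tau=(1,\dots,1)$ in Step 1, then $S$ is similar to one Jordan block and $(S-I)^{\nu-1}e_1\ne0$. The limit \eqref{limit} then has a pole of order $\nu$ at $\lambda=-1$. So the exponent in Theorem~\ref{thm:res} cannot be lowered for any pair with $\nu\ge1$.

We can now prove the main result.

\begin{theorem}\label{thm:mult}
Let $\nu=\nu(A,L)\ge1$. There are $c,C>0$, depending only on $A$ and $L$, such that every filter $\varphi$ satisfies
\[
c\,\|\varphi\|_{(\nu-1)}\le\sup_w\|F_w(\varphi)\|\le C\,\|\varphi\|_{(\nu-1)} .
\]
The supremum is over all positive row weights of $A$ and $L$. In particular, $K_\infty+F_w(\varphi)$ is bounded independently of $w$ if and only if $\|\varphi\|_{(\nu-1)}<\infty$.
\end{theorem}

\begin{proof}
By \eqref{tikh}, the function $f(z)=R_w(-e^z)$ has simple poles at $\log t$, $t\in\Sigma$, with residues $-K_t$. It has no other poles in $|\im z|<\pi$. For $\lambda=-e^z$ and $0<|\im z|<\pi$, we have
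\[
\cos(\tfrac12\arg\lambda)=\sin(\tfrac12|\im z|)\ge|\im z|/\pi .
\]
Theorem~\ref{thm:res} and Lemma~\ref{lem:contour} give the upper bound.

For the lower bound, suppose that $B=\sup_w\|F_w(\varphi)\|$ is finite. Replacing $D$ by $D/\sigma$ multiplies the elements of $\Sigma$ by $\sigma$ and leaves the corresponding components unchanged. Every dilate $\varphi_\sigma(t)=\varphi(\sigma t)$ therefore has the same supremum $B$. By Lemma~\ref{lem:lower}, all divided differences of $\varphi_\sigma$ of order at most $\nu-1$, at distinct points of $[1,1+\delta_0]$, are bounded by $CB$. Order zero gives $\sup|\varphi|\le CB$, which settles the case $\nu=1$.

If $\nu\ge2$, order one shows that $\varphi_\sigma$ is Lipschitz on this interval. Its difference quotients of order $j$ at equally spaced points converge to $\varphi_\sigma^{(j)}$ in the sense of distributions. Hence $|\varphi_\sigma^{(j)}|\le CB$ almost everywhere on the interval for $j\le\nu-1$. As $\sigma$ is arbitrary, $|t^j\varphi^{(j)}(t)|\le CB$ almost everywhere on $(0,\infty)$. The chain rule gives $\|\varphi\|_{(\nu-1)}\le CB$. The last assertion follows from \eqref{classical}.
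\end{proof}

The filters of Tikhonov and iterated Tikhonov regularization satisfy the condition for every $\nu$. The clipped filter $\min\{1,t/\sigma\}$ satisfies it only for $\nu\le2$. For truncation we obtain the exact dependence on the gap at the cut.

\begin{corollary}\label{cor:tgsvd}
Let $\nu\ge1$.
\begin{enumerate}
\item[(1)] For $0<\delta\le1$, consider all $w$ and $\sigma>0$ such that $\Sigma(w)$ has no point in $(\sigma,(1+\delta)\sigma)$. The supremum of $\|K_\infty+F_w(\mathbf 1_{(\sigma,\infty)})\|$ over these lies between $c\delta^{1-\nu}$ and $C\delta^{1-\nu}$.
\item[(2)] The following are equivalent: $\nu=1$; the truncated GSVD operators are bounded independently of $w$ and $\sigma$; the nonsingular factor of the GSVD can be chosen so that, with its columns scaled to unit 2-norm, its condition number is bounded independently of $w$.
\end{enumerate}
\end{corollary}

\begin{proof}
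(1) On $\Sigma$, the indicator function agrees with a smooth step $\varphi$ that has $\|\varphi\|_{(\nu-1)}\le C\delta^{1-\nu}$. This gives the upper bound. The supremum is always at least $\|A_w^\dag\|\ge1/\|A\|$, as one sees by taking $\sigma$ small. So for the lower bound we only need to treat $\nu\ge2$ and small $\delta$. Apply Lemma~\ref{lem:lower} with $\sigma=t_1=1$ and the other nodes in $[1+\delta,1+2\delta]$. The divided difference of order $\nu-1$ has modulus $\prod_{j\ge2}(t_j-1)^{-1}\ge(2\delta)^{1-\nu}$. Now use \eqref{classical}.

(2) The first two statements are equivalent by Theorem~\ref{thm:mult}. If $\nu=1$, that theorem bounds each $K_t$, and hence all the projectors $\Pi_t$, $0\le t\le\infty$. In each eigenspace choose a Euclidean orthonormal basis $X_t$ that is also $G$-orthogonal. Up to column scaling, the matrix with blocks $X_t$ is a GSVD factor. Its inverse has the bounded block rows $X_t^\top\Pi_t$. Conversely, a well-conditioned factor bounds every $\Pi_t$, and hence every $K_t=\Pi_tA_w^\dag$.
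\end{proof}

\section{Boundedness of the gLSQR iterates}\label{sec4}
In exact arithmetic, the $k$-th gLSQR iterate $x_k$ minimizes $\|Ax-b\|_P$ over the Krylov subspace $\mathcal K_k(T,G^{-1}A^\top Pb)$, and the iteration terminates at $x^\dag=A_w^\dag b$ \cite{Li}. We set $x_k=x^\dag$ after termination.

If $P$ is held fixed, the iterates are bounded independently of $D$. Indeed, $x_k=A_w^\dag Ax_k$ and $\|Ax_k\|_P\le\|b\|_P$. When both sets of weights vary, we will show that the relevant condition is
\begin{equation}\label{spanning}
\text{the span of every mixed circuit contains all rows of }A .
\end{equation}
This condition implies $\nu\le1$. To see this, take a ladder of length at least two. The set $J\cup\{a_1,l_1\}$ contains a circuit through $a_1$ and $l_1$, and its span does not contain $a_2$.

The next lemma says that, under \eqref{spanning}, the energy of a unit eigenvector increases with the eigenvalue, up to a constant factor.

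\begin{lemma}\label{lem:energy}
Assume \eqref{spanning}. If $t\in\Sigma$, $t\le t'\le\infty$, and $x\in\calR(\Pi_t)$, $x'\in\calR(\Pi_{t'})$ are unit vectors in the 2-norm, then $\|x\|_H\le C\|x'\|_H$.
\end{lemma}

\begin{proof}
Put $\hat w_e=w_e$ on $E_A$ and $\hat w_e=tw_e$ on $E_L$. Define $y_e=\hat w_ez_ex$ on $E_A$ and $y_e=-\hat w_ez_ex$ on $E_L$. Then $y\ne0$ and $Z^\top y=Hx-tQx=0$. Decompose $y$ in $\calN(Z^\top)$ by Lemma~\ref{lem:conf}.

Each summand $y'$ satisfies $\sum_ey'_ez_ex=0$. On the support of $y'$, the terms of this sum are positive for $e\in E_A$ and negative for $e\in E_L$. The support is therefore a mixed circuit. In particular mixed circuits exist, and we may define
\[
\mu=\max_{\mathcal C}\ \min_{e\in\mathcal C}\hat w_e ,
\]
where $\mathcal C$ ranges over them. The support of $y'$ contains an $e$ with $\hat w_e\le\mu$, and for this $e$ we have $|y'_e|\le|y_e|\le C\mu$. The nonzero entries of $y'$ are comparable, so $\|y\|\le C\mu$. Hence
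\[
\|x\|_H^2=\sum_{e\in E_A}y_ez_ex\le C\mu .
\]

Now let $\mathcal C$ attain the maximum. Since $t\le t'$, we have $t\|x'\|_Q^2\le\|x'\|_H^2$. By \eqref{spanning},
\[
2\|x'\|_H^2\ge\sum_{e\in E}\hat w_e(z_ex')^2\ge\mu\sum_{e\in\mathcal C}(z_ex')^2\ge c\mu\|Ax'\|^2 .
\]
Finally, $x'=A_w^\dag Ax'$, so \eqref{classical} gives $\|Ax'\|\ge c$.
\end{proof}

\begin{theorem}\label{thm:glsqr}
In exact arithmetic, there is a constant $C$ such that $\|x_k\|\le C\|b\|$ for all positive weights $w$, all $b$ and all $k$ if and only if \eqref{spanning} holds. If \eqref{spanning} fails, there is a fixed $b$ for which $\sup_w\|x_1\|=\infty$.
\end{theorem}

\begin{proof}
Step 1: sufficiency. Let $\|b\|\le1$. Since $\nu\le1$, Theorem~\ref{thm:mult} and \eqref{classical} give $\|K_tb\|\le C$ for all $t\in\Sigma\cup\{\infty\}$. It suffices to consider $k\ge1$ before termination. Put $\gamma_t=\|K_tb\|_H^2$. Then
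\[
x^\dag-x_k=\sum_tq(\theta_t)K_tb ,
\]
where $q$ minimizes $\sum_t\gamma_tq(\theta_t)^2$ among polynomials of degree at most $k$ with $q(0)=1$. Thus $q$ is the orthogonal polynomial of degree $k$ for the measure with mass $\gamma_t\theta_t$ at $\theta_t$. Its zeros are simple and lie in $(0,1)$. Let $\rho$ be the smallest zero. On $[0,\rho]$ we have $0\le q(\theta)\le1-\theta/\rho$, so the components with $\theta_t\le\rho$ are bounded.

For the other components we use an argument of Nemirovskii \cite{Nemirovskii}. Orthogonality of $q$ to $q(\theta)/(\theta-\rho)$ gives
\[
\sum_{\theta_t>\rho}\gamma_tq(\theta_t)^2
\le\sum_{\theta_t>\rho}\gamma_t\frac{\theta_tq(\theta_t)^2}{\theta_t-\rho}
=\sum_{\theta_t<\rho}\gamma_t\frac{\theta_tq(\theta_t)^2}{\rho-\theta_t}
\le\sum_{\theta_t<\rho}\gamma_t .
\]
Fix $t'$ with $\theta_{t'}>\rho$ and $K_{t'}b\ne0$, and put $x'=K_{t'}b/\|K_{t'}b\|$. Every $t$ in the last sum belongs to $\Sigma$ and is smaller than $t'$. Lemma~\ref{lem:energy} therefore gives
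\[
\|q(\theta_{t'})K_{t'}b\|^2\,\|x'\|_H^2\le\sum_{\theta_t<\rho}\gamma_t\le C\,\|x'\|_H^2\sum_{\theta_t<\rho}\|K_tb\|^2\le C\|x'\|_H^2 .
\]
Since $\|x'\|_H>0$, these components are bounded too. There are at most $n$ components, so $\|x_k\|\le C$.

Step 2: necessity. Let $\mathcal C$ be a mixed circuit, and let $a_2$ be a row of $A$ outside its span. Choose rows $a_1$ of $A$ and $l_1$ of $L$ in $\mathcal C$. The set $(\mathcal C\setminus\{l_1\})\cup\{a_2\}$ is independent. Extend it by rows of $Z$ to a basis $J\cup\{a_1,a_2\}$. Then $l_1\equiv fa_1$ modulo the span of $J$, with $f\ne0$. For $0<\delta<1$ and $\epsilon>0$, choose the weights
\[
\epsilon^{-1}\ \text{on }J,\qquad1\ \text{on }a_1,\qquad\delta^2\ \text{on }a_2,\qquad(\delta^{-1}-1)f^{-2}\ \text{on }l_1,\qquad\epsilon\ \text{on all other rows}.
\]
Let $b$ be the sum of the unit vectors belonging to $a_1$ and $a_2$. With $v=G^{-1}A^\top Pb$, the first iterate is
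\[
x_1=\alpha v,\qquad\alpha=\frac{b^\top PAv}{\|Av\|_P^2}.
\]
Write $Gv=A^\top Pb$ in the coordinates given by the basis, and multiply the equations belonging to $J$ by $\epsilon$. For fixed $\delta$, the system has a nonsingular limit as $\epsilon\to0$. It yields
\[
z_ev=O(\epsilon)\ \ (e\in J),\qquad a_1v\to\delta,\qquad a_2v\to1 .
\]
The rows of $A$ other than $a_1,a_2$ thus contribute $O(\epsilon)$ to $\|Av\|_P^2$. Hence $a_2x_1\to(\delta+\delta^2)/(2\delta^2)$, which is unbounded as $\delta\to0$.
\end{proof}

\section{Examples}\label{sec5}
We evaluate the two criteria exactly for several classes of pairs.

\paragraph{Example 1: general position.}
Suppose that every $n$ rows of $Z$ are independent. Every circuit then has $n+1$ rows and spans the whole row space. So \eqref{spanning} holds and $\nu\le1$. All bounded filters and all gLSQR iterates have weight-independent bounds. The failures below therefore come from special dependencies among the rows, of the kind that sparsity produces.

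\paragraph{Example 2: the criteria differ.}
For $A=L=I_2$ we have $\nu=1$, because no row of $L$ involves two rows of $A$. The two copies of the first unit row form a mixed circuit that violates \eqref{spanning}. The truncated GSVD is bounded, but gLSQR is not. Explicitly, take $P=\diag(1,\delta^2)$, $D=\diag(\delta^{-1}-1,\epsilon)$ and $b=(1,1)^\top$. Then $x^\dag=(1,1)^\top$, while $x_1\to\frac{1+\delta}{2\delta}(\delta,1)^\top$ as $\epsilon\to0$.

\paragraph{Example 3: difference operators.}
Let $A=I_n$, and let $L\in\R^{(n-k)\times n}$ be the difference matrix of order $k$, with $1\le k<n$. Take $J=\{e_1^\top,\dots,e_k^\top\}$ and $a_j=e_{k+j}^\top$, and let $l_j$ be the $j$-th row of $L$. This is a ladder of length $n-k=\operatorname{rank}L$, so $\nu=n-k$. A filter needs $n-k-1$ derivatives. Truncation at a relative gap $\delta$ has worst-case norm of order $\delta^{-(n-k-1)}$.

\paragraph{Example 4: graphs.}
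Let $A=I_n$, and let $L$ be the signed edge--vertex incidence matrix of a graph on $n$ vertices. We claim that $\nu$ is the number of edges of a longest path.

A path $v_0,\dots,v_r$ gives a ladder of length $r$. Take $a_j=e_{v_j}^\top$, let $l_j$ be the row of the edge $v_{j-1}v_j$, and let $J$ consist of the remaining rows of $A$.

Conversely, take a ladder of length $r$, and consider the connected components of the spanning subgraph formed by the edges in $J$. The rows in $J$ annihilate exactly those vectors that are constant on each component and vanish on every component containing a vertex whose row is in $J$. Exactly $r$ components contain no such vertex. By Definition~\ref{def:ladder}(1), they can be labeled $B_1,\dots,B_r$ so that $a_j$ is the row of a vertex in $B_j$. By condition (2), the edge $l_j$ joins $B_{j-1}$ to $B_j$ for $j\ge2$, and $l_1$ joins $B_1$ to a vertex outside $B_1\cup\dots\cup B_r$. Connecting these edges inside the components gives a path with at least $r$ edges.

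In particular, $\nu=n-1$ if and only if the graph has a Hamiltonian path. Computing the smoothness that a given pair requires is therefore NP-hard.

\section{Conclusion}\label{sec6}
The weighted pseudoinverse is always bounded independently of positive row weights. Whether its GSVD filters and gLSQR iterates share this property is decided by the dependencies among the rows of $A$ and $L$. For a pair with ladder number $\nu\ge1$, a filter needs exactly $\nu-1$ bounded derivatives on the logarithmic scale. The gLSQR iterates need the spanning condition \eqref{spanning}, which is strictly stronger than the condition for the truncated GSVD.

The constants in our bounds depend on the pair and need not be small, and we have not estimated them. The analysis of gLSQR assumes exact arithmetic and exact solves with $G$.

\end{document}
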